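# Learning of Primitive Formal Ordered Tree Systems with Missing Background Rules via Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primitive Formal Ordered Tree System (pFOTS) is a logic program that defines a language of labeled ordered trees. Given a pFOTS with at least two facts as background knowledge, one non-recursive target rule is known to be learnable from one positive example and membership queries. We ask what happens when rules are missing from the background knowledge. The target remains learnable when all of them are unknown, and $\Theta(N^3)$ queries are then necessary and sufficient for an example with $N$ edges. In contrast, there is a fixed pFOTS for which no algorithm recovers a single missing rule from membership queries and an example that needs the rule. Recovery takes $O(N^3)$ queries if two edge labels occur in the background knowledge only as facts, and one such label is not enough. We also give a background under which two non-recursive rules over a finite alphabet are not learnable in polynomial time, even with equivalence and subset queries.

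## 1 Introduction

Markup documents and many other structured data are naturally represented by labeled ordered trees. Formal Graph Systems [14] describe sets of such data by logic programs whose terms are graph patterns. Uchida et al. [13] specialized them to primitive Formal Ordered Tree Systems (pFOTSs). They showed that, under a known pFOTS $\Gamma$, one further rule with a new head predicate is learnable from one positive example with $N$ edges and $O(N^2)$ membership queries. Their algorithm shrinks the example by undoing rules of $\Gamma$, so it relies on $\Gamma$ being complete.

In this paper we ask what can be learned when rules of $\Gamma$ are missing. Firstly, we show that if $\Gamma$ has two facts, the target can be found without knowing any rule of $\Gamma$, at a cost of $\Theta(N^3)$ queries. Secondly, we show that finding a missing rule itself is much harder. For one fixed $\Gamma$, no algorithm finds it from an example and membership queries, however many it asks. Thirdly, we determine how many edge labels must be kept out of the non-fact rules of $\Gamma$ to prevent this. Two always suffice, and one does not.

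On the learning of several rules, Matsumoto et al. [9] and Okada et al. [10] learned finite unions of patterns from equivalence and restricted subset queries over infinite alphabets. The finite case is listed as open in [13], and Corollary 2 answers it negatively for general background knowledge. On recursion, Kato et al. [7] learned restricted two-clause programs on strings, and Cohen [3] proved cryptographic hardness results for recursive logic programs. Shoudai et al. [12] identify graph languages in the limit under the finite context property and bounds on degrees and clause shapes. Our lower bounds are unconditional, and our algorithms need no bound on degrees or rule sizes.

## 2 Formal Ordered Tree Systems

Let $\Sigma$ and $\Lambda$ be finite alphabets of node labels and edge labels. A *pattern* is an ordered tree with node labels in $\Sigma$ in which every edge is either a *constant* with a label in $\Lambda$ or a *variable*. All variables are distinct. A *tree* is a pattern without variables. We write $|h|$ for the number of edges of $h$, variables included.

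We use two predicate symbols $p$ and $r$ with the same pair of pointer symbols, under the following conventions. In every head, the first pointer symbol labels the root, the second labels one leaf (the *sink*), and neither occurs elsewhere. Let $h$ have $k$ variables. Its *instance* $h[g_1,\dots,g_k]$ is obtained by replacing the $i$-th variable $\langle u,v\rangle$ by the tree $g_i$, identifying the root of $g_i$ with $u$ and its sink with $v$. The children of the root of $g_i$ take the place of $v$ among the children of $u$, and $u,v$ keep their labels. We call the $g_i$ the *pieces*.

A *rule* with head predicate $q\in\{p,r\}$ has one of two forms. A *fact* is $q(h)\leftarrow$, where $h$ is one constant edge. Any other rule is $q(h)\leftarrow p(x_1),\dots,p(x_k)$, where $x_1,\dots,x_k$ are the $k\ge1$ variables of $h$. We call $h$ the *head*.

A *pFOTS* $\Gamma$ is a finite set of rules with head predicate $p$. Its language $K(\Gamma)=\mathcal L(\Gamma,p)$ is the least set that contains every instance of a head of $\Gamma$ whose pieces are in the set. We omit the useless rule $p(x)\leftarrow p(x)$, so these pieces are smaller than the instance. If $\alpha$ has head predicate $r$, then $\mathcal L(\Gamma\cup\{\alpha\},r)$ is the set of instances of its head with pieces in $K(\Gamma)$.

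An edge label is *free* in $\Gamma$ if it occurs in a fact of $\Gamma$ and in no other rule. We call $\Gamma$ *unambiguous* if no tree has two derivation trees.

A *fragment* of a tree $t$ is given by a node $u$, a nonempty interval $I$ of its children, and a node $v$ in or below $I$. It consists of the edges from $u$ to $I$ and all edges below them, except those below $v$. Every piece of an instance occupies a fragment. There are two kinds of *moves* $t\to f$:

- A *contraction* replaces a fragment with at least two edges by one edge $(u,v)$ with any label.
- An *extraction* keeps only a fragment with fewer than $|t|$ edges, and relabels $u$ and $v$ as root and sink.

The *gain* of a move is $|t|-|f|\ge1$.

**Lemma 1.** *A tree with at most $N$ edges has $O(Nd^2)$ moves of gain at most $d$.*

*Proof.* In the depth-first tour of the tree, a fragment occupies two intervals of steps. One ends at the first arrival at $v$, and the other starts at the last departure from $v$. A fragment with at most $d+1$ edges is determined by $v$ and the two interval lengths, each at most $2d+2$. A fragment omitting at most $d$ edges is determined by $v$ and the numbers of steps before the first interval and after the second, each at most $2d$. ∎

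In particular there are $O(N^3)$ fragments. Dynamic programming over them decides membership in $K(\Gamma)$, in polynomial time for fixed $\Gamma$.

## 3 Learning with Missing Background Rules via Queries

We consider two problems in the query learning model [1]. In both, a deterministic learner must output a rule that defines the language $L_*$ when used in place of an unknown rule $\alpha_*$.

- **Target problem** [13]. The head predicate of $\alpha_*$ is $r$, and $L_*=\mathcal L(\Gamma\cup\{\alpha_*\},r)$. The learner receives one tree $t\in L_*$.
- **Missing rule problem.** The head predicate of $\alpha_*$ is $p$, and $L_*=K(\Gamma\cup\{\alpha_*\})$. The learner knows $\Gamma$ and receives one tree $t\in L_*\setminus K(\Gamma)$.

Throughout, $N=|t|$. A *membership query* (MQ) asks whether a tree is in $L_*$. The other two queries propose a finite set of rules in place of $\alpha_*$. A *restricted subset query* (rSQ) asks whether the resulting language is contained in $L_*$. An *equivalence query* (EQ) asks whether it equals $L_*$, and returns a counterexample if not. Only MQs are allowed unless we say otherwise. Table 1 summarizes the results.

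**Table 1.** Learnability from one example and MQs. Each negative entry holds for some fixed $\Gamma$.

| Problem | Assumption | Result |
|---|---|---|
| Target, $\Gamma$ known | two facts | $O(N^2)$ [13] |
| Target, $\Gamma$ unknown | two facts | $\Theta(N^3)$ [Th. 1] |
| Missing rule | two free labels | $O(N^3)$ [Th. 2] |
| Missing rule | one free label | no algorithm [Th. 4] |
| Missing rule, or two targets | no free label | no algorithm; exponential with EQ and rSQ [Th. 3, Cor. 2] |

**Theorem 1.** *One polynomial-time algorithm, given no information about $\Gamma$, solves the target problem for every $\Gamma$ with at least two facts, using $O(N^3)$ MQs. If $|\Sigma|\ge3$, every learner that is correct for all such $\Gamma$ without knowing it needs $\Omega(N^3)$ MQs.*

**Theorem 2.** *Suppose that $\Gamma$ has two free labels, or that $\Gamma$ has two facts and $\Gamma\cup\{\alpha_*\}$ is unambiguous. Then the missing rule is learnable with $O(N^3)$ MQs, in polynomial time for fixed $\Gamma$.*

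**Corollary 1.** *An unknown pFOTS $\Gamma_*$ with a known free label is learnable up to equivalence with at most $|\Gamma_*|$ EQs and $O(|\Gamma_*|N^3)$ MQs, where $N$ bounds the size of the counterexamples.*

**Theorem 3.** *For every finite $\Lambda$ with $|\Lambda|\ge2$ there are a finite $\Sigma$ and a pFOTS $\Gamma_1$, having every label as a fact, such that the following hold.*

*(a) No algorithm solves the missing rule problem for $\Gamma_1$.*

*(b) Allow EQs, rSQs and unlimited computation. For every even $n$ there is an example with $N=\Theta(n)$ edges on which every correct learner can be forced to ask $2^{n/2}$ queries, or an EQ with at least $2^{n/2}$ rules. All counterexamples used have $O(N)$ edges.*

**Corollary 2.** *Statements (a) and (b) also hold for learning two target rules with head predicate $r$ under the known background $\Gamma_1$, given one positive example of each. In particular, two rules are not learnable in polynomial time from MQs, EQs and rSQs.*

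**Theorem 4.** *For every finite $\Lambda$ with $|\Lambda|\ge2$ there are a finite $\Sigma$ and a pFOTS $\Gamma_2$, having every label as a fact and exactly one free label, for which no algorithm solves the missing rule problem.*

The hard rules of Theorems 3 and 4 become easy, by Theorem 1, when their head predicate is changed from $p$ to $r$. The exponent in Theorem 3(b) has the right order: there are $2^{O(N)}$ heads with at most $N$ edges, and one MQ separates any two inequivalent ones.

### 3.1 The Learning Algorithm

Algorithm 1 shrinks the example and then relabels its edges, following the plan of [8, 13]. Its moves do not depend on $\Gamma$.

**Algorithm 1.** *Input:* a tree $t$ and a test $P$ that $t$ passes.

1. Try the moves $t\to f$ in order of increasing gain. When some $f$ passes $P$, set $t:=f$ and repeat this step. When none passes, go on.
2. Set $h:=t$. For each edge of $t$, make it a variable of $h$ if some tree obtained from $t$ by changing only its label passes $P$.
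3. Output the rule with head $h$.

By Lemma 1, a successful scan with gain $d$ uses $O(Nd^2)$ tests. The gains sum to at most $N$, and the last scan uses $O(N^3)$ tests. So the total is $O(N^3)$.

*Proof of Theorem 1.* Let $P$ be membership in $L_*$, and let $h_*$ be the head of $\alpha_*$. After Step 1 we have $t=h_*[g_1,\dots,g_k]$ with pieces in $K(\Gamma)$. A piece with two or more edges could be contracted to a fact, so $|t|=|h_*|$. The trees of this size in $L_*$ are exactly those obtained by giving the variables of $h_*$ labels of facts. Since there are two facts, Step 2 returns $h_*$.

For the lower bound, let $T(i,j,k)$ be the tree whose root carries, from left to right, $i$ leaves, a path of $k$ edges ending in the sink, and $j$ leaves. All edges have one label $a$, and all nodes other than the root and the sink have one common label. Let $T^x(i,j,k)$ be the same tree with the first edge of the path made a variable. Take $t=T(n,n,n)$.

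Let $\Gamma_0$ consist of all facts, and let the target have head $T^x(n,n,n)$. Call its language $L_0$. For $1\le i,j,k\le n$ with $\gcd(i,j)=1$, consider instead the background $\Gamma_0$ plus the rule with head $T^x(i,j,k)$, and the target with head $T^x(n-i,n-j,n-k+1)$. Its language $L_{ijk}$ consists of the trees
$$T(n+\ell i,\ n+\ell j,\ n+\ell(k-1)),\qquad \ell\ge-1,$$
with any label on the first path edge. The value $\ell=0$ gives $L_0$. For $\ell\ne0$ the shape determines $(i,j,k)$, so the sets $L_{ijk}\setminus L_0$ are pairwise disjoint.

A correct output has $3n$ edges for $L_0$ and fewer for $L_{ijk}$. Hence the run on $L_0$ must query a tree from each of these $\Omega(n^3)$ sets. ∎

*Proof of Theorem 2.* Put $K=K(\Gamma)$, call the trees of $L_*\setminus K$ *new*, and let $P$ test whether a tree is new. Let $h_*$ be the head of $\alpha_*$. Call the label $z$ of a fact of $\Gamma$ *safe* if every new instance of $h_*$ with pieces in $K$ stays new when one piece is replaced by a $z$-edge.

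A free label $z$ is safe. Indeed, suppose the modified tree had a derivation in $\Gamma$. The $z$-edge would come from a fact, and replacing this fact by a derivation of the original piece would put the original tree in $K$. In the unambiguous case, no instance of $h_*$ with pieces in $K$ lies in $K$, so the label of every fact of $\Gamma$ is safe. Thus there are two safe labels in both cases.

After Step 1, write $t=h[g_1,\dots,g_k]$, where $h$ is a head of $\Gamma\cup\{\alpha_*\}$ and $g_i\in L_*$. No extraction is new, so all $g_i$ lie in $K$. Since $t\notin K$, we get $h=h_*$. No contraction to a safe label is new, so every $g_i$ is a single edge.

The derivation of any new tree uses $\alpha_*$. So a new tree with $|h_*|$ edges is an instance of $h_*$ by single edges, and Step 2 keeps all constants. It finds every variable, because one of the two safe labels differs from the current label. ∎

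*Proof of Corollary 1.* Let $z$ be the free label. Maintain $\Gamma\subseteq\Gamma_*$, starting from the fact for $z$. Every counterexample is then new, that is, in $K(\Gamma_*)\setminus K(\Gamma)$. Run Step 1 on it with one more kind of move, tried first: change a label other than $z$ to $z$. Such moves succeed at most $2N$ times and add $O(N^2)$ queries.

As in the preceding proof, the final tree is an instance of a head $h$ of $\Gamma_*\setminus\Gamma$, and now all its pieces are $z$-edges. Since $h$ has no constant $z$, we can read off $h$ and add its rule to $\Gamma$. ∎

### 3.2 Simulating a Grammar with One Predicate

With one predicate, every derivable tree may be substituted for every variable. We restore the distinction between nonterminals by cutting a fixed padding word at different places. Jeż and Okhotin [6] used offsets for a similar purpose in unary conjunctive grammars.

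From now on all heads in our constructions are paths from the root to the sink. Fix $a\in\Lambda$. We write a path as the word of its inner node labels, inserting $x$ at each variable and the edge label at each constant not labeled $a$. The single $a$-edge is the empty word $\varepsilon$, and substitution of paths is substitution of words.

We use two classical results.

1. Every context-free language without $\varepsilon$ has a grammar in which each right-hand side begins and ends with a terminal [11, 4]. All our grammars have this form.
2. Write the halting computations of a Turing machine as $C_0\#C_1^R\#C_2\#\cdots\#$, with every second configuration reversed. The complement of this set of words is context-free [5].

Fix a deterministic machine $U$ with an undecidable halting problem and a non-halting initial state. Let $C\subseteq\Delta_0^+$ be the set of reversals of its halting computations. For an input $y$ with initial configuration $C_0$, put $w_y=\#C_0^R$. Then $C$ has a context-free complement, and $U$ halts on $y$ if and only if $vw_y\in C$ for some $v$, necessarily nonempty. The words $w_y$ form a regular set, and none is a suffix of another.

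Let $G$ be a grammar with terminal alphabet $\Delta$ and nonterminals $A_2,\dots,A_m$. For a nonempty string $\gamma$ of its symbols, $L(\gamma)$ is the set of terminal words derived from $\gamma$. We use the inner node labels $\Theta=\Delta\cup\{d_0,\dots,d_m,e,\vdash,\dashv\}$ and the homomorphism
$$\varphi(c)=d_0\cdots d_m\,c\,e\quad(c\in\Delta),\qquad \varphi(A_i)=d_0\cdots d_{i-1}\,x\,e .$$
Put $\langle\gamma\rangle={\vdash}\varphi(\gamma){\dashv}$. If $\gamma$ begins and ends with terminals, let $\varphi_i(\gamma)$ be $\varphi(\gamma)$ without its prefix $d_0\cdots d_{i-1}$ and its last letter $e$. The *simulation rules* have the heads $\varphi_i(\gamma)$ for the productions $A_i\to\gamma$. Whenever a head $\varphi_i(\gamma)$ or $\langle\gamma\rangle$ has no variable, we insert a *dummy* $x$ before its last letter from $\Delta$.

The *admissible pairs* are ${\vdash}d_0$, $d_jd_{j+1}$, $d_mc$, $ce$, $ed_0$ and $e{\dashv}$, where $c\in\Delta$. A *defect* is a constant edge that is not labeled $a$, or that joins two inner nodes whose labels are not an admissible pair. A path without defects is *clean*. A nonempty clean word is *proper* if it begins in $\{d_2,\dots,d_m\}\cup\Delta$ and does not end with $e$.

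**Lemma 2.** *Let a pFOTS $\Gamma$ with path heads contain the fact for $a$ and the simulation rules. Suppose that no other rule has a proper instance. Then the proper words in $K(\Gamma)$ are exactly the words $\varphi_i(w)$ with $w\in L(A_i)$. The clean instances of the head $\langle\gamma\rangle$ with pieces in $K(\Gamma)$ are exactly the words $\langle w\rangle$ with $w\in L(\gamma)$.*

*Proof.* All listed words are obtained by following derivations in $G$ and filling dummies with $\varepsilon$.

Conversely, consider a clean instance. The piece in an occurrence of $\varphi(A_i)$ lies between $d_{i-1}$ and $e$, so it is proper and begins with $d_i$. The piece in a dummy lies between $d_m$ and a letter of $\Delta$, so it is empty, or proper and beginning in $\Delta$.

A proper word of $K(\Gamma)$ is an instance of a simulation rule. By induction on length, its piece in each $\varphi(A_j)$ is $\varphi_j(w')$ with $w'\in L(A_j)$, and its dummy, if any, is empty. This proves the first statement. The same analysis of the pieces gives the second. ∎

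Suppose now that $G$ has nonterminals $S$ and $Y$ with $L(Y)=\Delta^+$, and put $b=m+3$. Let $\Gamma_1$ consist of all facts, the simulation rules, the rule with head $\langle S\rangle$, and the *defect rules*. The heads of the defect rules are all paths over $\Theta$ with at most $6b+1$ edges that have a variable and a defect. Put $K=K(\Gamma_1)$, and let $\alpha_\gamma$ be the rule with head $\langle\gamma\rangle$ and head predicate $p$.

**Lemma 3.** *The set $K$ consists of all variable-free paths over $\Theta$ with a defect, the word $\varepsilon$, the words $\varphi_i(w)$ with $w\in L(A_i)$, and the words $\langle w\rangle$ with $w\in L(S)$. Moreover,*
$$K(\Gamma_1\cup\{\alpha_\gamma\})=K\cup\{\langle w\rangle : w\in L(\gamma)\}.$$

*Proof.* Every instance of a defect rule has a defect. So Lemma 2 applies with or without $\alpha_\gamma$, and the clean words of both languages are as stated. It remains to show by induction that every path with a defect lies in $K$.

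A single edge is a fact. Otherwise, choose a defect and consider the subpaths above and below it, at least one of which has an edge. We claim that each such subpath $g$ is an instance, with pieces in $K$, of a pattern with at most $3b$ edges and at least one variable.

If $g$ has a defect, it is in $K$ by induction, and the pattern is $x$. If $g$ is clean, it has the form $u\varphi(w)v$, where $u$ and $v$ have fewer than $b$ letters. For $w\neq\varepsilon$ use $u\varphi(Y)v$. For $w=\varepsilon$ make one edge of $g$ a variable. Joining these patterns by the chosen defect gives the head of a defect rule. ∎

*Proof of Theorem 3.* Let $\Delta$ be the disjoint union of $\Delta_0$ and $\{0,1,2,3,\dagger\}$. Let $B_1$ be the set of words over $\{0,1,2,3\}$ in which at least one letter, and at most half of the letters, are from $\{0,1\}$. Put
$$B=B_1\ \cup\ \bigl(\dagger\Delta^*\setminus(\dagger C\cup\{\dagger\dagger w_y : y\text{ an input}\})\bigr).$$
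This language is context-free. Take a grammar for it, and split each nonterminal in two according to whether the derived word lies in $\{2,3\}^+$. Eliminate by substitution the nonterminals that generate finite languages. Since $B\cap\{2,3\}^+=\emptyset$, one copy $S$ of the start symbol generates $B$. Finally add
$$Y\to c\mid cc'\mid cYc'\quad(c,c'\in\Delta),\qquad Z_0\to0\mid2\mid3,\qquad Z_1\to1\mid2\mid3 .$$
We build $\Gamma_1$ from this grammar. Every nonterminal other than $Z_0,Z_1$ generates either no word of $\{2,3\}^+$, or two such words of different lengths at most $\ell$, for a constant $\ell$.

**(a)** Compare the rules $\alpha_{\dagger Yw_y}$ and $\alpha_{\dagger\dagger w_y}$. By Lemma 3, $\langle\dagger\dagger w_y\rangle$ is a valid example for both, and their languages differ if and only if $U$ halts on $y$.

Suppose that a learning algorithm exists. Run it on this example and answer its queries according to the second rule. It stops after finitely many queries. If the two languages differ, some queried tree lies in their difference, since otherwise the run would be the same for both. This can be checked, so we could decide whether $U$ halts on $y$.

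**(b)** We use an adversary in the manner of Angluin [1, 2]. For $s\in\{0,1\}^n$, let $L_s$ be the language obtained by adding $\alpha_\gamma$ with $\gamma=Z_{s_1}\cdots Z_{s_n}$. Put
$$M=K\cup\{\langle w\rangle:w\in\{2,3\}^n\},$$
and take any tree of $M\setminus K$ as the example. The $L_s$ are pairwise distinct and contain $M$. A tree outside $M$ lies in fewer than $2^{n/2}$ of them. Indeed, to lie in any of them it must be $\langle w\rangle$ with more than $n/2$ letters from $\{0,1\}$, and each such letter fixes a bit of $s$.

*Claim.* If $H$ has fewer than $2^{n/2}$ rules, then the language $L_H$ that it defines differs from $M$ on a tree with $O(n)$ edges.

Suppose that $L_H$ and $M$ agree on all trees with at most $b(n+\ell)+3$ edges, and let $w\in\{2,3\}^n$. Then $\langle w\rangle$ is an instance of a head $h$ with smaller pieces from $L_H$. These pieces lie in $M$, and by their size they lie in $K$. Since $\langle w\rangle\notin K$, the head $h$ belongs to $H$.

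By Lemma 3, each piece is $\varepsilon$ or some $\varphi_i(w')$. The latter case occurs exactly at the variables of $h$ that lie between $d_{i-1}$ and $e$. Hence $h$ arises from some $\langle\gamma\rangle$ by turning further edges into variables, where $\gamma$ is determined by $h$ and $w\in L(\gamma)$. Also $\langle w''\rangle\in L_H$ for every $w''\in L(\gamma)$.

If $\gamma$ had a nonterminal other than $Z_0,Z_1$, it would derive a word of $\{2,3\}^+$ of length at most $n+\ell$ and different from $n$. The corresponding tree is not in $M$. So $\gamma\in\{2,3,Z_0,Z_1\}^n$. If $\gamma$ had more than $n/2$ nonterminals, it would derive a word with more than $n/2$ letters from $\{0,1\}$, again giving a tree outside $M$. Thus one rule of $H$ accounts for at most $2^{n/2}$ of the $2^n$ words $w$. This contradiction proves the claim.

The adversary now answers every query as if the language were $M$, using the counterexamples of the claim. An answer can be wrong for $L_s$ only if one particular tree outside $M$ lies in $L_s$. That tree is the queried tree, the counterexample, or a witness against the proposed inclusion. So each answer excludes fewer than $2^{n/2}$ values of $s$. After fewer than $2^{n/2}$ queries, at least two values remain. ∎

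*Proof of Corollary 2.* Take the two rules with head predicate $r$ and heads $x$ and $\langle\gamma\rangle$. By Lemmas 2 and 3 they define $K(\Gamma_1\cup\{\alpha_\gamma\})$. Give the $a$-edge as the example for the first rule, and repeat both arguments. In the claim, the pieces now lie in $K$ by definition. ∎

### 3.3 One Free Label

A free label $z$ cannot be tested by the background rules, but it can be tested by the missing rule. We use this by letting a constant $z$ of the missing rule match at different places of the same word.

*Proof of Theorem 4.* Fix $z\in\Lambda\setminus\{a\}$. Let $\Delta=\Delta_0\cup\{\dagger,\square\}$, and take a grammar with nonterminals $Y$ and $S$ such that
$$L(Y)=\Delta_0^+,\qquad L(S)=\dagger\Delta^*\setminus\{\dagger v\square w : vw\in C\}.$$
The second language is context-free by closure under inverse homomorphisms and under union and intersection with regular sets. With new node labels $\lfloor$, $\rfloor$ and $\diamond$, put
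$$\tau=d_0\cdots d_m\lfloor,\qquad Q(f_1,f_2,f_3)=\diamond\,f_1\,\tau\,f_2\,\tau\,f_3\,d_0\,x\,\rfloor\,e\,\varphi(Y),\qquad R=\diamond\,x\,\tau\tau\,x\,\varphi(S).$$
The *basic heads* are the following.

- The simulation heads, with the letter $\square$ replaced by $\lfloor x\,d_0\,x\rfloor$.
- The *appending* heads $x\tau$ and $x\varphi(c)$, for $c\in\Delta_0\cup\{\dagger\}$.
- The *absorbing* heads $d_1\cdots d_m\lfloor x\,d_0\,x$ and $d_1\cdots d_m\,c\,e\,d_0\,x$, for $c\in\Delta_0$.
- The *interior* heads $R$, $Q(x,x,x)$, $Q({\vdash}x{\dashv},x,x)$, $Q({\vdash}x{\dashv}\tau,x,x)$ and $Q(x,\varepsilon,{\vdash}x{\dashv})$.

Let $\mathcal H$ consist of the basic heads, the single edges not labeled $z$, and ${\vdash}x{\dashv}$. The pFOTS $\Gamma_2$ has all facts, the rules with basic heads, and the rules with the following heads:

- (M1) ${\vdash}Q(h,x,x){\dashv}$, for $h\in\mathcal H\setminus\{x\tau\}$;
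- (M2) ${\vdash}Q(h\tau,x,x){\dashv}$, for $h\in\mathcal H$;
- (M3) ${\vdash}Q(x,\varepsilon,h){\dashv}$, for $h\in\mathcal H$ not of the form $x\varphi(c)$;
- (M4) ${\vdash}R{\dashv}$.

Its only free label is $z$. For an input $y$, put
$$W(f_1,f_2,f_3)={\vdash}\diamond\,f_1\,\tau\,f_2\,\tau\,z\,d_0\,f_3\,\rfloor\,e\,\varphi(w_y){\dashv}.$$
Let $L$ and $L'$ be the languages obtained by adding to $\Gamma_2$ the rule with head $W(x,x,x)$ and $W(z,x,x)$, respectively. Clearly $L'\subseteq L$. We show that $L=L'$ if and only if $U$ does not halt on $y$, and that $W(z,z,z)$ is a valid example for both. The argument of Theorem 3(a) then completes the proof.

Below, all pieces are taken from $L'$. We use two observations.

(i) *Every word of $L'$ other than $z$ is an instance of a member of $\mathcal H$.* This is clear for facts and basic heads. An instance of (M1)–(M4) or of $W(z,x,x)$ has the form ${\vdash}g{\dashv}$, where $g$ is an instance of an interior head.

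(ii) *A word of $L'$ that begins with $z$ or $d_0$ has no $z$ after its first position.* Such a word is $z$ or an instance of an appending head, so this follows by induction.

**Suppose that $U$ does not halt on $y$.** It suffices to show that $q=W(g_1,g_2,g_3)$ lies in $L'$ whenever $g_1,g_2,g_3\in L'$. This is clear for $g_1=z$. Otherwise, by (i), $q$ is an instance of (M1) or (M2) unless $g_1=z\tau$.

In that case write $g_2=g\varphi(v)$ with $g\in L'$ and $v\in\Delta_0^*$ as long as possible. The absorbing heads give $\varphi(v)\,\tau\,z\,d_0\,g_3=d_0\,g_4$ with $g_4\in L'$. Hence
$$q={\vdash}\diamond\,z\,\tau\tau\,g\,d_0\,g_4\,\rfloor\,e\,\varphi(w_y){\dashv}.$$
If $g=z$, then $q=W(z,\varepsilon,g_4)\in L'$. Otherwise, by (i) and the maximality of $v$, either $q$ is an instance of (M3) or $g=g'\varphi(\dagger)$ with $g'\in L'$. In the last case $q$ is an instance of (M4), since $\dagger v\square w_y\in L(S)$.

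**Suppose that $vw_y\in C$.** The word
$$q=W(z\tau,\ z\varphi(\dagger v),\ z)={\vdash}\diamond\,z\,\tau\tau\,z\,\varphi(\dagger v)\,\tau\,z\,d_0\,z\,\rfloor\,e\,\varphi(w_y){\dashv}$$
lies in $L$. If it were in $L'$, its first and last letters would force it to be an instance of (M1)–(M4) or of $W(z,x,x)$. We exclude each case.

- In (M1) and (M2), the instance of the first argument of $Q$ begins with $z$, so $h$ is appending. By (ii), and because $\tau$ follows, this instance is $z\tau$. In (M1) this requires the excluded head $x\tau$. In (M2) it is too short.
- In (M3), the factor $\tau\tau$ occurs only once in $q$, so the instance of $h$ begins at the second $z$. Thus $h=x\tau$. But the last $\tau$ of $q$ is followed by $z$, whereas (M3) requires $d_0$.
- In (M4), by (ii), the piece after $\tau\tau$ is $z\varphi(u)$ for a prefix $u$ of $\dagger v$. Read the factor $\lfloor z\,d_0\,z\rfloor$ as the letter $\square$. Then $\varphi(S)$ covers the code of a suffix of $\dagger v\square w_y$. The induction of Lemma 2 applies to this part of $q$. Only simulation heads have proper instances, a factor $\lfloor x\,d_0\,x\rfloor$ of such a head can match only $\lfloor z\,d_0\,z\rfloor$, and the neighboring letters prevent any other piece from beginning or ending inside that factor. So the suffix lies in $L(S)$. It must then begin with $\dagger$ and be the whole word, contrary to $vw_y\in C$.
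- In $W(z,x,x)$, the factor $\tau z$ must match at the second or the third $\tau$ of $q$. At the third, the first piece is $\tau z\varphi(\dagger v)$, which violates (ii). At the second, the last piece begins with $d_1\cdots d_m\dagger$ and ends with $z$. No head has such an instance.

So $L\ne L'$.

Finally, $W(z,z,z)$ lies in $L'$. It is not an instance of (M2)–(M4), since it has no factor $\tau\tau$. In (M1), observation (ii) would force the instance of $h$ to be $z$, which is impossible. Hence $W(z,z,z)\notin K(\Gamma_2)$. ∎

## 4 Conclusions

We have studied the query learning of pFOTSs under incomplete background knowledge. With two facts, a non-recursive target can be learned without knowing any background rule, at a cubic cost that is optimal. A single missing background rule can be impossible to recover, and two is the least number of free labels that guarantees recovery for every background.

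Two questions remain. We do not know whether, with exactly one free label, a learner of unlimited computational power can manage with polynomially many queries. Also, Corollary 2 uses a specially constructed background, so it does not decide the learnability of several rules under the particular background $\Gamma_{\mathcal{OT}}$ of [13].
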